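# A Short Regret Proof for One-bit Feedback Exponential Learning, and the Range in Which the Bound Holds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The MEXP3 beam-alignment policy of Chafaa, Belmega and Debbah is a variant of EXP3 that penalizes failed transmissions. Their main theorem bounds its expected average regret by $\sqrt{2eA\ln A/T}$, for $A$ beams and horizon $T$. We show that this statement is false as printed, and we give a short proof of a corrected statement with the same constant. The proof uses one scalar inequality and a telescoping sum, with no second-order expansion and no variance estimate. Two corrections are needed: the regret must be read as pseudo-regret, and the reward weight $\beta$ must be at least $2/(e\gamma)$, where $\gamma$ is the exploration rate. The original hypotheses imply the latter condition exactly when $A\le5$. Counterexamples show that neither correction can be dropped.

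**INDEX TERMS** adversarial bandits, beam alignment, exponential weights, pseudo-regret

## I. INTRODUCTION

A millimeter wave link is usable only while the narrow beams of its two ends are aligned. When the channel changes unpredictably, each end can treat the choice of its beam as an adversarial multi-armed bandit (MAB) problem, with a single acknowledgment bit as the reward. The MEXP3 policy of [1] does this with exponential weights, raising the weight of a beam after a success and lowering it after a failure. This paper concerns its regret guarantee, Theorem 1 of [1].

### A. EXISTING WORK

MEXP3 derives from the EXP3 algorithm of Auer, Cesa-Bianchi, Freund and Schapire [2]. The usual analysis of EXP3 expands the exponential to second order and then controls the squared reward estimates [2], [3].

The only earlier analysis of MEXP3 known to us is that of [1], which takes the same route. Two of its steps fail. Its Lemma 1 bounds a second-order term by $\beta^2A/(2(1-\gamma))$, but after a success in the first round that term equals $\beta^2A$, which is larger when $\gamma<1/2$. A later step replaces the expected modified reward by $\beta$, and so concludes that the average reward tends to one even if every reward is zero.

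Several of our ingredients are known. The log-probability of a fixed action is a standard potential; see, e.g., [4]. The closest idea to our main step is implicit exploration [5], especially Neu's analysis [6], in which a constant in the denominator of the estimate is combined with a rational bound on the logarithm. Audibert and Bubeck [7] treat uniform exploration as part of the weight function. The inequality $e^z\le1/(1-z)$ is applied to EXP3 with losses in [8, Prop. A.4], where a second-order term remains.

Dani and Hayes [4] stress that expected regret and pseudo-regret differ against adaptive opponents, and they prove that the expected total regret of EXP3 can be $\Omega(T^{2/3})$. Our second counterexample borrows their mechanism, namely the noise in the estimate of a rarely used action. Here, however, the rewards are fixed in advance, and the only adaptive element is the other node's copy of the policy.

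### B. OUR CONTRIBUTIONS

We do not prove Theorem 1 of [1] as printed, because it is false. We prove the following instead.

- Theorem 1 bounds the pseudo-regret for every parameter choice allowed in [1], and gives the claimed bound whenever $\beta\ge2/(e\gamma)$. The simplification is that the exploration term in the denominator of each update absorbs the whole nonlinear part of the exponential, for successes and failures alike.
- Theorem 2 shows that the threshold $2/(e\gamma)$ is sharp. In particular, the original claim fails for every $A\ge6$, even for pseudo-regret.
- Theorem 3 shows that, with the maximum over beams inside the expectation, the original claim fails for every $A\ge3$. The worst-case rate is then $T^{-1/4}$.

The proof of Theorem 1 is self-contained. The other two theorems serve only to justify the changes to the statement.

## II. SYSTEM MODEL

The transmitter and the receiver each have $A$ beams. In round $t=1,\dots,T$ they draw beams $i_t$ and $j_t$, independently given the past. Let $r_{i,j}(t)\in\{0,1\}$ indicate whether the pair $(i,j)$ meets the signal-to-noise target in that round. Both nodes observe only $r_t=r_{i_t,j_t}(t)$.

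The guarantee of [1] is asserted for arbitrary channel dynamics. Accordingly, the matrices $[r_{i,j}(t)]$ form an arbitrary fixed sequence. When each node's beamforming vectors are linearly independent, every binary matrix is produced by some channel matrix.

## III. PROBLEM FORMULATION

We describe the transmitter. All definitions and upper bounds apply to the receiver by symmetry.

### A. THE MEXP3 POLICY

> **MEXP3 [1], in terms of weights**
>
> **Parameters:** $0<\gamma<1$, $\beta\ge1$, $\lambda=\gamma/A$, $\eta=\lambda/\beta$.
>
> **Start** with $w_i=1$ for all $i$. **In each round:**
>
> 1. Set $p_i=w_i/\sum_k w_k$ and $q_i=(1-\gamma)p_i+\lambda$.
> 2. Draw $i=i_t$ from $q$ and observe $r_t$.
> 3. Multiply $w_i$ by $e^{\lambda/q_i}$ if $r_t=1$, and by $e^{-\eta/(1-q_i)}$ if $r_t=0$.

We write $p_i(t)$ and $q_i(t)$ for the values in round $t$. The relation $\eta=\gamma/(\beta A)$, required by the theorem of [1], is built in.

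### B. REGRET PERFORMANCE METRIC

Let $g_k(t)=r_{k,j_t}(t)$ be the reward that beam $k$ would have earned, and put $\mathrm{Reg}(k)=\frac1T\sum_{t}(g_k(t)-r_t)$. The *expected regret* and the *pseudo-regret* are, respectively,

$$\mathbb E[\mathrm{Reg}]=\mathbb E\big[\max_k\mathrm{Reg}(k)\big],\qquad \overline{\mathrm{Reg}}=\max_k\mathbb E[\mathrm{Reg}(k)].$$

The first is at least the second, and they agree if the other node's beams are fixed in advance. The statement in [1] uses the first, whereas its proof takes the maximum outside the expectation.

The tuning in [1] is

$$A\ge3,\qquad \gamma=\min\Big\{1-\frac2A,\ \gamma_0\Big\},\qquad \gamma_0=\sqrt{\frac{2A\ln A}{eT}}. \tag{1}$$

It also requires $\beta\ge\sqrt{2/A}\,(\gamma-\gamma/A)^{-1}$. With $c=1/(\beta\gamma)$, this reads

$$c\le c_A:=\frac{A-1}{\sqrt{2A}}. \tag{2}$$

Theorem 1 of [1] claims that (1) and (2) imply $\mathbb E[\mathrm{Reg}]\le e\gamma_0=\sqrt{2eA\ln A/T}$.

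## IV. REGRET OF THE MEXP3 POLICY

Throughout, both nodes run MEXP3 with the same parameters.

### A. THE CORRECTED BOUND

**Theorem 1** *For $A\ge3$ and every reward sequence,*

$$\overline{\mathrm{Reg}}\le\frac{(1-\gamma)A\ln A}{\gamma T}+\max\Big\{\gamma,\frac1\beta\Big\}. \tag{3}$$

*Under (1), it follows that $\overline{\mathrm{Reg}}\le(e/2+\max\{1,c\})\gamma_0$. In particular,*

$$\overline{\mathrm{Reg}}\le\sqrt{2e}\,\sqrt{\frac{A\ln A}{T}}\qquad\text{whenever }\beta\ge\frac{2}{e\gamma}. \tag{4}$$

The sequence $c_A$ increases, and

$$c_5\approx1.265<e/2\approx1.359<c_6\approx1.443.$$

Thus (4) covers the entire parameter range of [1] for $A\in\{3,4,5\}$. For larger $A$, the rate $T^{-1/2}$ still holds on that entire range, with $e/2+c_A$ in place of the factor $e$ in $e\gamma_0$.

### B. NECESSITY OF THE TWO CORRECTIONS

**Theorem 2** *Fix $A\ge3$, $c>0$ and $\mu\in(0,1)$. Assume (1) and take $\beta=1/(c\gamma)$. As $T\to\infty$, there are reward sequences for which*

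$$\overline{\mathrm{Reg}}\ge\big(e/2+(1-\mu)c-o(1)\big)\gamma_0.$$

Since $\mu$ can be arbitrarily small, Theorem 1 is asymptotically exact for every $c\ge1$, and the bound $e\gamma_0$ fails for every $c>e/2$. Taking $c=c_A$ refutes the original claim for all $A\ge6$. The cause is that the penalty keeps pushing the policy off the best beam during outages in which no beam works.

**Theorem 3** *Fix $A\ge3$ and assume (1) and (2). Then $\mathbb E[\mathrm{Reg}]=O(T^{-1/4})$ for every reward sequence. Conversely, there is $\delta>0$ such that, for every large $T$, some reward sequence gives $\mathbb E[\mathrm{Reg}]\ge\delta T^{-1/4}$ for all sufficiently large $\beta$.*

Hence no stronger lower bound on $\beta$ can rescue the claim for expected regret.

## V. CONCLUSIONS

The pseudo-regret of MEXP3 is controlled by a one-step inequality that holds on every sample path. This inequality gives the constant announced in [1] for $\beta\ge2/(e\gamma)$, and that threshold cannot be lowered. The no-regret property also holds for the expected regret, at a slower worst-case rate. The counterexamples are worst-case constructions and do not bear on the simulations in [1].

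## VI. APPENDIX

### PROOF OF THEOREM 1

If $a,x>0$ and $y\ge(1-\gamma)x+a$, then $\ln(1+z)\le z$ and $e^z\le1/(1-z)$ for $z<1$ give

$$\ln\big(1+x(e^{a/y}-1)\big)\le\frac{xa}{y-a}\le\frac{a}{1-\gamma}. \tag{5}$$

Fix a beam $k$ and let $D_t=\ln p_k(t+1)-\ln p_k(t)$. There are three cases.

a) *Some beam $i$ is used and succeeds.* Since $q_i=(1-\gamma)p_i+\lambda$, inequality (5) gives

$$D_t=\frac{\lambda\mathbf 1\{i=k\}}{q_k}-\ln\big(1+p_i(e^{\lambda/q_i}-1)\big)\ge\frac{\lambda\mathbf 1\{i=k\}}{q_k}-\frac{\lambda}{1-\gamma}.$$

b) *Beam $k$ is used and fails*, so that $g_k(t)=0$. Since $1-q_k=(1-\gamma)(1-p_k)+(A-1)\lambda$ and $\lambda\ge\eta$, inequality (5) gives

$$D_t=-\ln\big(1+(1-p_k)(e^{\eta/(1-q_k)}-1)\big)\ge-\frac{\eta}{1-\gamma}.$$

c) *Another beam is used and fails.* Then $D_t\ge0$.

Put $\hat g_k(t)=g_k(t)\mathbf 1\{i_t=k\}/q_k(t)$. In all three cases,

$$(1-\gamma)\hat g_k(t)-r_t-\frac{1-g_k(t)}{\beta}\le\frac{1-\gamma}{\lambda}D_t. \tag{6}$$

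The $D_t$ telescope to $\ln(Ap_k(T+1))\le\ln A$. Given the past and $j_t$, the mean of $\hat g_k(t)$ is $g_k(t)$. Average (6) over $t$ and take expectations. With $g=\frac1T\sum_t\mathbb E[g_k(t)]\in[0,1]$, we obtain

$$\mathbb E[\mathrm{Reg}(k)]\le\frac{(1-\gamma)\ln A}{\lambda T}+\gamma g+\frac{1-g}{\beta},$$

which proves (3).

Now assume (1). If $\gamma_0\ge1/2$, the tuned bound exceeds $1$ and is trivial. Otherwise $(1-\gamma)\gamma_0\le\gamma$, because either $\gamma=\gamma_0$ or $\gamma\ge1/3$. As $A\ln A/T=e\gamma_0^2/2$, the first term of (3) is at most $e\gamma_0/2$. The second is at most $\max\{1,c\}\gamma_0$. Taking $c\le e/2$ gives (4). ∎

### PROOF OF THEOREM 2

Constants may depend on $A$, $c$ and $\mu$. For large $T$ we have $\gamma=\gamma_0$, $\beta\ge1$, and

$$\lambda\gamma T=\frac{2\ln A}{e},\qquad \eta T=c\,\lambda\gamma T. \tag{7}$$

Let $b_1,\dots,b_T$ be independent Bernoulli variables of mean $\mu$, and set $r_{i,j}(t)=b_t\mathbf 1\{i=1\}$. Beam 1 is always optimal. With $u_t=1-q_1(t)$, the average of $T\,\overline{\mathrm{Reg}}$ over $b$ is

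$$R=\mu\sum_t\mathbb E[u_t].$$

Theorem 1 gives $R=O(\sqrt T)$. Hence some deterministic $\tau\in[T-T^{3/4},T]$ has $\mathbb E[u_\tau]=o(1)$.

Only a failure of beam 1 can decrease $p_1$, so case b) above gives $p_1(t)\ge A^{-1}e^{-\eta T/(1-\gamma)}$. By (7), there is a constant $\kappa>0$ with $p_1(t),q_1(t)\ge\kappa$ for all $t\le T$.

Let $s_i=\ln w_i$, and consider

$$\Phi=s_1-(1-\gamma)\ln\sum_ie^{s_i}-\lambda\sum_is_i=\ln p_1-\lambda\sum_i\ln p_i.$$

Its value at the start of round 1 is $\Phi_1=-(1-\gamma)\ln A$. At the start of round $\tau$,

$$\Phi_\tau\ge\ln p_1(\tau)\ge-\frac{1-p_1(\tau)}{\kappa}\ge-\frac{u_\tau}{(1-\gamma)\kappa}.$$

Therefore $\mathbb E[\Phi_\tau]-\Phi_1\ge\ln A-o(1)$.

The function $\Phi$ is concave in $s$, with $\partial\Phi/\partial s_i=\mathbf 1\{i=1\}-q_i$. So its increment in round $t$ is at most:

- $\lambda u_t/q_1$ if beam 1 is used and succeeds, which has conditional probability $\mu q_1$;
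- $-\eta$ if beam 1 is used and fails, which has conditional probability $(1-\mu)(1-u_t)$;
- $\eta q_i/(1-q_i)\le\eta/\kappa$ if a beam $i\ne1$ is used, which has total conditional probability $u_t$.

The conditional mean increment is thus at most $\lambda\mu u_t-(1-\mu)\eta+2\eta u_t/\kappa$. Summing over $t<\tau$, and using $\eta=O(1/T)$ and $R=O(\sqrt T)$, yields

$$\ln A\le\lambda R-(1-\mu)\eta T+o(1).$$

Dividing by $\lambda\gamma T$ and using (7) gives $R/(\gamma T)\ge e/2+(1-\mu)c-o(1)$. Some realization of $b$ attains at least this average. ∎

### PROOF OF THEOREM 3

Constants may depend on $A$. The differences $g_k(t)-\hat g_k(t)$ are martingale increments with conditional variance at most $1/\lambda$.

*Upper bound.* Let $M_k$ be the sum of these increments over all rounds. Summing (6) without taking expectations bounds $\mathrm{Reg}(k)$ by the right side of (3) plus $|M_k|/T$. Moreover,

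$$\mathbb E\big[\max_k|M_k|\big]\le\Big(\sum_k\mathbb E[M_k^2]\Big)^{1/2}\le\sqrt{AT/\lambda}=O(T^{3/4}).$$

*Construction for the lower bound.* For fixed $T$, $\lambda$ and rewards, the probability of each of the finitely many beam sequences is continuous in $\eta\ge0$. It therefore suffices to treat $\eta=0$, the limit $\beta\to\infty$. The *score* $S_k=\lambda^{-1}\ln w_k$ then increases by $\hat g_k(t)\ge0$ in round $t$. Primes denote receiver quantities.

Put $L=\lceil T^{0.8}\rceil$, $d=T^{0.7}$ and $n=T-8L$. The rewards come in five consecutive blocks.

| Block | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Length | $L$ | $n$ | $2L$ | $3L$ | $2L$ |
| Successful pairs | $(1,1)$ | all | $(2,1)$ | $(2,2)$ | $(1,2)$ |

Realize each draw as follows. Independently of everything else, with probability $\gamma$ the node *explores* a uniformly random beam. Otherwise it samples from $p$.

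Let $N$ count the transmitter's explorations of beam 2 in block 2, and put $Z=N/\lambda-n$. Define $Z'$ likewise. The variables $N,N'$ are independent and binomial with parameters $(n,\lambda)$. Thus $Z,Z'$ have mean zero and variance $\sigma^2=n(1-\lambda)/\lambda=\Theta(T^{3/2})$.

*A likely event.* Let $\mathcal E$ be the event that the following hold at both nodes.

1. No non-exploring draw selects a beam whose score is $d$ or more below the top score.
2. There are at most $d$ exploring rounds.
3. Over each initial segment of each block, every $S_k$ increases by $\sum g_k(t)$, up to an error of $L/10$ in block 2 and $d$ in the other blocks.
4. For each $s\le L$, beam 1 is used at least $s/A-d$ times in the first $s$ rounds.

Item 1 fails with probability at most $2TAe^{-\lambda d}$. Item 2 fails with probability at most $2\gamma T/d$, by Markov's inequality.

For the other two we use Doob's inequality: a martingale $(X_s)_{s\le m}$ satisfies $\Pr[\max_s|X_s|\ge x]\le\mathbb E[X_m^2]/x^2$. Item 3 then fails with probability $O\big(T/(\lambda L^2)+L/(\lambda d^2)\big)$. Item 4 fails with probability $O(L/d^2)$, since only $w_1$ grows in block 1 and so $q_1\ge1/A$ there. Altogether, $\Pr[\mathcal E^c]=O(T^{-0.1})$.

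*The trajectory on $\mathcal E$.* Write $x_+=\max\{x,0\}$. We claim the following block totals and end-of-block score differences, each up to $O(d)$.

| Block | $\sum g_1$ | $\sum g_2$ | $\sum r_t$ | $S_1-S_2$ | $S_1'-S_2'$ |
|---|---|---|---|---|---|
| 1 | $L$ | $0$ | $L$ | $L$ | $L$ |
| 2 | $n$ | $n$ | $n$ | $L-Z$ | $L-Z'$ |
| 3 | $0$ | $2L$ | $L+Z$ | $-L-Z$ | $2L+Z-Z'$ |
| 4 | $0$ | $L-Z+Z'$ | $L-Z+Z'$ | $-2L-Z'$ | $-L+Z-Z'$ |
| 5 | $2L$ | $0$ | $(-Z')_+$ | not needed | not needed |

In block 1, items 3 and 4 give beam 1 a lead of $d$ at both nodes within $O(d)$ rounds. Items 1–3 then give the first row.

In block 2, item 3 keeps both leads above $d$. A beam $k\ne1$ is therefore used only when explored, and has $q_k=\lambda+O(e^{-\lambda d})$. Hence $S_2$ gains $n+Z+O(1)$. Beam 1 is used $n-O(d)$ times with $q_1=1-O(\gamma)$, so $S_1$ gains $n+O(d)$. The same holds at the receiver, which gives the second row. Item 3 also shows that $|Z|,|Z'|\le L/10+O(1)$. The scores of beams $k\ge3$ never move again, and they stay below that of beam 1.

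Blocks 3–5 share one pattern. At each node, only the score of the beam in the successful pair can move. At one node, the *holder*, this beam starts with a lead of at least $d$. At the other, the *chaser*, it starts some amount $\Delta\ge0$ below the top score.

The holder keeps its lead, so it uses its successful beam in all but $d$ rounds. By item 3, the chaser's successful beam gains $s+O(d)$ in the first $s$ rounds. Apart from exploration, the chaser thus avoids that beam until round $\Delta-O(d)$ and always uses it after round $\Delta+O(d)$. In a block of length $\ell$, it uses that beam $(\ell-\Delta)_++O(d)$ times. Up to $O(d)$, this is also the number of successes and, by item 3, the holder's score gain.

Apply this three times, with the receiver, the transmitter and the receiver as holders. Up to $O(d)$, the successive deficits $\Delta$ are $L-Z$, $2L+Z-Z'$ and $2L+Z'$. The bound on $|Z|,|Z'|$ ensures each holder's initial lead. This gives the last three rows.

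*Conclusion.* Adding up the columns, on $\mathcal E$ we have

$$T\max_k\mathrm{Reg}(k)\ge(Z'-Z)_+-(Z')_+-O(d).$$

Off $\mathcal E$, the left side is at least $-8L$, since block 2 contributes no regret. Both $d$ and $L\Pr[\mathcal E^c]$ are $o(\sigma)$. So is $\mathbb E[(|Z|+|Z'|)\mathbf 1_{\mathcal E^c}]$, by the Cauchy–Schwarz inequality.

Since $n\lambda(1-\lambda)\to\infty$, the pair $(Z,Z')/\sigma$ converges in law to two independent standard normal variables. Its second moments are bounded, so the means of the positive parts converge as well. Therefore

$$T\,\mathbb E[\mathrm{Reg}]\ge\Big(\frac{\sqrt2-1}{\sqrt{2\pi}}-o(1)\Big)\sigma=\Omega(T^{3/4}).\qquad∎$$
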